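# Stretched Cycles Characterize Non-Uniform Scaling Formation Control by Gradient Laws with Bounded Link Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric Laplacians for non-uniform scaling formation control need both attracting and repelling links, and their linear link forces grow without bound. We ask which formations remain stabilizable when the force of each link is bounded. We consider single-integrator agents that descend a sum of pairwise potentials, with nominal coordinates that are distinct along each scaling axis. For every undirected graph and every dimension, a globally convergent law with bounded link forces exists if and only if, on each axis, the stretched cycles of the graph determine the shape. This condition is decidable in polynomial time. When it fails, even forces of sublogarithmic growth cannot stabilize the shape, and the logarithm is sharp. For a given axis-diagonal Laplacian with a formation spectrum, an explicit saturated controller converges globally if and only if every cut carries nonnegative tension. Deciding this is coNP-complete. Finally, three of the four topology updates of He and Jing preserve the cut condition. Their agent-leaving update can destroy it, and we give a local replacement.

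## 1 Introduction

A formation that can stretch or shrink along each axis separately can pass a narrow opening without crowding its agents in the other directions. He and Jing achieve such maneuvers with a matrix-valued Laplacian and two leaders [2,3]. In [1] they require the Laplacian to have a *formation spectrum*, and they maintain this property as agents and links come and go. Their building blocks are triangles, together with cycles that pass a sign test.

In the resulting linear controller, the contribution of a link is proportional to its measurement. One distant agent can therefore pull arbitrarily hard on its neighbors. This is unsuitable if the sensors saturate, or if the influence of each neighbor must be limited. Clipping the *total* input of an agent, as in [11], does not address either issue, since each link still enters the sum linearly. Bounding the individual links is harder, because the attracting links must continue to dominate the repelling ones after both have saturated.

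Related work falls into two groups. The first treats linear links of both signs through positive semidefinite stress matrices [4,5]. On a line, stretched cycles are standard examples of universally rigid frameworks [6,8]. They do not account for all such frameworks, and the order of the points does not determine whether a suitable stress exists [7]. The second group treats nonlinear links in consensus. Attracting links can be made nonlinear or bounded [9,10], and cut-sets and effective resistances give local stability tests when signs are mixed [12]. We know of no earlier characterization of the formations that can be stabilized globally, with free scale, by bounded links.

**Table 1.** Global shape stabilization under Assumption 1.

| Links | Does a suitable law exist? | Do given axis-diagonal weights work? |
|---|---|---|
| Linear [1,4] | Semidefinite feasibility problem | Eigenvalue test |
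| Bounded gradient links (this paper) | Stretched-cycle test, polynomial time | Eigenvalue test and cut condition for law (5), coNP-complete |

Our contributions, all under Assumption 1, are as follows.

(i) We determine which axis-diagonal Laplacians remain globally stabilizing under an explicit saturation. This covers the leaderless case and any two stationary leaders whose commanded scale is below the saturation level (Theorems 1 and 2).

(ii) We determine which formations can be stabilized by *any* pairwise gradient law with bounded forces, including laws that couple the axes. They are exactly those that admit a formation spectrum built from the triangle blocks of [1], with each axis allowed its own triangles (Theorem 3).

(iii) We show which topology updates of [1] respect saturation and repair the one that does not (Theorem 4 and Section 5.2).

Section 2 fixes notation and Section 3 states the problem. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

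## 2 Preliminaries

### 2.1 Notation and Graph Theory

The sensing graph $G=(V,E)$ is simple and undirected, with $n\ge3$ agents. The neighbor set of agent $i$ is $N_i$. For $S\subseteq V$, the indicator vector is $1_S$, and the *cut* $\delta S$ consists of the pairs with exactly one member in $S$. For numbers $f_e$ indexed by pairs, we write $f(\delta S)=\sum_{e\in\delta S}f_e$.

### 2.2 Formation and Desired Shape

We use the scaling axes as coordinates of $\mathbb R^d$. Let $x^l,q^l\in\mathbb R^V$ collect the $l$-th coordinates of the nominal positions $\tilde p_i$ and of the actual positions $p_i$. The desired shape manifold is
$$\Pi=\{p:\ q^l\in\operatorname{span}(1_V,x^l)\text{ for }l=1,\dots,d\}.$$
The following assumption of [1] is in force throughout.

**Assumption 1.** For each $l$, the entries of $x^l$ are pairwise distinct.

**Definition 1** ([1])**.** A symmetric matrix-valued Laplacian $L$ has a *formation spectrum* if $L\succeq0$, $\ker L=\Pi$, and the follower block is positive definite for every choice of two leaders.

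The third condition follows from the first two, because no nonzero element of $\Pi$ vanishes at two agents. We call $L$ *supported on $G$* if $L_{ij}=0$ for all distinct nonadjacent $i,j$. Available links may be left unused.

When one axis is fixed, we omit $l$ and put
$$\ell_{ij}=|x_i-x_j|,\qquad s_{ij}(q)=\frac{q_j-q_i}{x_j-x_i}.$$
The *slope* $s_{ij}$ is the scale measured by the pair $\{i,j\}$. A vector $q$ is *affine on $U$* if $q_i=\theta x_i+\tau$ on $U$ for some $\theta,\tau$. It is *affine* if this holds on $V$. Agents are ordered by $x$.

### 2.3 Tensions and Stretched Cycles

A *tension* $f$ assigns a real number to each unordered pair of agents. Its net force at agent $i$ is $b_i(f)=\sum_jf_{ij}\operatorname{sgn}(x_j-x_i)$. We call $f$ *balanced* if all net forces vanish. Summation by parts gives
$$\sum_ef_e\ell_es_e(z)=\sum_{x_i<x_j}f_{ij}(z_j-z_i)=-\sum_ib_i(f)z_i.\tag{1}$$
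Taking $z=1_S$ shows that $f$ is balanced if and only if $f(\delta S)=0$ for every initial segment $S$ of the order.

Let $\Omega(f)$ be the scalar Laplacian with weights $f_e/\ell_e$. Then
$$(\Omega(f)q)_i=-\sum_jf_{ij}\operatorname{sgn}(x_j-x_i)s_{ij}(q),\qquad q^\top\Omega(f)q=\sum_ef_e\ell_es_e(q)^2.\tag{2}$$
A balanced $f$ is *definite* if $\Omega(f)\succeq0$ and its kernel consists of the affine vectors. Thus an *axis-diagonal* Laplacian $\bigoplus_l\Omega(f^l)$ has a formation spectrum exactly when every $f^l$ is balanced and definite.

**Definition 2.** A tension $f$ satisfies the *cut condition* if $f(\delta S)\ge0$ for all $S\subseteq V$.

This condition concerns the tensions $f_e$. Semidefiniteness gives the corresponding inequalities for the weights $f_e/\ell_e$, which are different.

For $U=\{u_1,\dots,u_k\}$ in increasing order, the *ring* $\rho_U$ puts tension $1$ on each pair $u_ru_{r+1}$ and $-1$ on the closing pair $u_1u_k$. For $k=2$ we set $\rho_U=0$. If $k\ge3$ and all these pairs are edges, they form a *stretched cycle* of $G$ [6,8].

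A *triangle block* [1] on agents $i,j,k$ is the matrix $M^\top DM$, padded with zeros, where
$$M=[\operatorname{diag}(\tilde p_j-\tilde p_k),\ \operatorname{diag}(\tilde p_k-\tilde p_i),\ \operatorname{diag}(\tilde p_i-\tilde p_j)]$$
and $D$ is diagonal. Whereas [1] takes $D\succ0$, we allow $D\succeq0$, so that different axes can use different triangles. Part (iii) of the next lemma is the triangulation of [1] expressed in tensions.

**Lemma 1.**

(i) If membership in $S$ changes $\kappa$ times along $u_1,\dots,u_k$, then $\rho_U(\delta S)=2\lfloor\kappa/2\rfloor$. In particular, $\rho_U$ is balanced and satisfies the cut condition.

(ii) We have $q^\top\Omega(\rho_U)q\ge0$, with equality exactly when $q$ is affine on $U$.

(iii) The sums of triangle blocks are exactly the axis-diagonal Laplacians whose tensions are nonnegative combinations of rings.

*Proof.* (i) The closing pair is cut exactly when $\kappa$ is odd.

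(ii) The closing slope is the length-weighted mean of the other slopes. Hence the form equals $\sum_r\ell_{u_ru_{r+1}}(s_{u_ru_{r+1}}-s_{u_1u_k})^2$.

(iii) On axis $l$, a triangle block has tension $D_{ll}\,\ell_{ij}\ell_{jk}\ell_{ik}\,\rho_{\{i,j,k\}}$. Conversely, $\rho_U=\sum_{r=2}^{k-1}\rho_{\{u_1,u_r,u_{r+1}\}}$. ∎

## 3 Problem Statement

A *link law* assigns to each edge a $C^1$ potential $P_{ij}:\mathbb R^d\to\mathbb R$ with $P_{ji}(y)=P_{ij}(-y)$. The agents move by
$$\dot p_i=\sum_{j\in N_i}\nabla P_{ij}(p_j-p_i).\tag{3}$$
This is the gradient descent flow of $H(p)=\sum_{\{i,j\}\in E}P_{ij}(p_j-p_i)$. The potentials may be nonconvex, may differ between links, and may couple the axes. The vectors $\nabla P_{ij}$ are the *link forces*.

**Definition 3.** A link law *stabilizes the formation* if every point of $\Pi$ is an equilibrium, and every solution exists for all positive time and converges to a point of $\Pi$.

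**Problem 1.** Determine the nominal formations that can be stabilized by a link law with bounded forces. Determine which Laplacians yield such a law by saturation, and maintain this property under topology changes.

## 4 Shape Stabilization with Bounded Link Forces

### 4.1 Saturating a Given Laplacian

Fix $c>0$ and let
$$\psi(s)=\frac{cs}{c+|s|}.\tag{4}$$
On each axis, given a balanced tension $f$ supported on $G$, consider
$$\dot q_i=\sum_{j\in N_i}f_{ij}\,\psi\!\left(\frac{q_j-q_i}{\ell_{ij}}\right).\tag{5}$$
Replacing $\psi$ by the identity recovers the linear law $\dot q=-\Omega(f)q$. Link $e$ now exerts a force of at most $c|f_e|$. Every affine vector remains an equilibrium, because all its links measure the same slope. The axes evolve independently, so we study one of them.

For a scalar function $g$, write $A_f(g;q)=\sum_ef_e\ell_e\,g(s_e(q))$. The next lemma combines two classical devices: expanding a function in absolute values [14], and expanding a line metric in cuts [13].

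**Lemma 2.** Let $f$ be balanced, and put $K_f(q,\sigma)=\frac12\sum_ef_e\ell_e|s_e(q)-\sigma|$. This continuous function of $\sigma$ vanishes outside any interval containing the slopes of $q$ on the support of $f$. If $g'$ is locally Lipschitz, then
$$A_f(g;q)=\int K_f(q,\sigma)g''(\sigma)\,d\sigma.\tag{6}$$
In particular, $q^\top\Omega(f)q=2\int K_f(q,\sigma)\,d\sigma$. If $f$ satisfies the cut condition, then $K_f\ge0$ and hence $\Omega(f)\succeq0$.

*Proof.* By (1) with $z=x$ and $z=q$, we have $A_f(g;q)=0$ whenever $g$ is a polynomial of degree at most one. This gives the vanishing of $K_f$. On a compact interval $I$ containing the slopes, $g(s)-\frac12\int_I|s-\sigma|g''(\sigma)\,d\sigma$ is such a polynomial, which gives (6). Finally, with $z=q-\sigma x$,
$$2K_f(q,\sigma)=\sum_{\{i,j\}}f_{ij}|z_i-z_j|=\int f\big(\delta\{i:z_i>h\}\big)\,dh.\qquad∎$$

**Theorem 1.** Let Assumption 1 hold, and let $f$ be balanced and supported on $G$. The following are equivalent.

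(a) The tension $f$ is definite and satisfies the cut condition.

(b) Every solution of (5) converges to an affine vector.

(c) For every target $q^*=\theta x+\tau1_V$ with $|\theta|<c$, and any two leaders held at their target values, $q^*$ is globally asymptotically stable when the followers obey (5).

*Proof.* Assume (a), and let $q^*$ be as in (c). Applying (1) to the tension $f_e\psi(s_e(q))$ gives
$$\frac{d}{dt}\tfrac12\|q-q^*\|^2=-A_f(g;q),\qquad g(s)=(s-\theta)\psi(s).\tag{7}$$
This holds with or without leaders, since $q-q^*$ vanishes at the leaders. For $s\ne0$,
$$g''(s)=\frac{2c^2(c+\theta\operatorname{sgn}s)}{(c+|s|)^3}>0.$$
If $q$ is not affine, then $K_f(q,\cdot)$ is nonnegative and has positive integral. By (6), the derivative (7) is then negative.

With two leaders, the only affine state is $q^*$, so (c) follows. Without leaders, take $q^*=0$. By LaSalle's principle, the limit set of a solution is a nonempty connected set of affine vectors of equal norm. They also have equal coordinate sum, since (5) conserves that sum. At most two affine vectors have a given norm and sum, so the limit set is a point. This proves (b).

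Conversely, assume (b) or (c). The law descends $H(q)=A_f(\Psi;q)$, where $\Psi(s)=\int_0^s\psi$, and $H$ vanishes on affine vectors. Suppose that $f(\delta S)<0$. After complementing $S$ if necessary, two agents lie outside it. In case (c), choose them as leaders, with target $0$. Since $\Psi(s)/|s|\to c$ as $|s|\to\infty$,
$$H(r1_S)/r\longrightarrow c\,f(\delta S)<0\qquad(r\to\infty).$$
A solution that starts with negative energy cannot converge to an affine vector. Hence the cut condition holds.

Lemma 2 now gives $\Omega(f)\succeq0$ and $H\ge0$. Suppose that a non-affine $q$ lies in $\ker\Omega(f)$. After subtracting an affine vector, we may assume that $q$ vanishes at two chosen leaders. Then $K_f(q,\cdot)=0$, so $H(q)=0$. Thus $q$ minimizes $H$ and is an equilibrium, contrary to (b) and to (c). ∎

**Remark 1.** The argument that the cut condition is necessary applies to every continuous odd $\psi$ with a finite positive limit at $+\infty$, including $\tanh$ and hard clipping. We claim sufficiency only for (4).

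**Theorem 2.** Given distinct rational coordinates $x$ and a rational, balanced, definite tension $f$, it is coNP-complete to decide whether every solution of (5) converges to an affine vector.

*Proof.* See Appendix A. ∎

### 4.2 Existence of a Bounded Link Law

Although checking given weights is hard, deciding whether suitable weights exist is easy. The reason is that the cut condition cannot control any deformation that the stretched cycles leave free. The proof uses a shortest-path labeling of the kind used by Minty for graph coloring [15].

**Lemma 3.** Let $f$ be balanced and supported on $G$, with $f(\delta S)\ge-\varepsilon$ for all $S$. If $q$ is affine on every stretched cycle of $G$, then for every agent $v$,
$$|(\Omega(f)q)_v|\le\frac\varepsilon2\sum_{j\in N_v}|s_{vj}(q)|.$$

*Proof.* Partition the edges at $v$ according to their slopes under $q$. For one class $B$, put
$$\beta=\sum_{vj\in B}f_{vj}\operatorname{sgn}(x_j-x_v).$$
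By (2), it suffices to show that $|\beta|\le\varepsilon/2$.

Split $v$ into two nonadjacent vertices at position $x_v$. The vertex $v'$ receives the edges of $B$, and $v''$ receives the other edges at $v$. The net forces are now $\beta$ at $v'$, $-\beta$ at $v''$, and zero elsewhere.

Charge $1$ for traversing an edge to the right and $0$ for traversing it to the left. A simple path from $v'$ to $v''$ corresponds to a cycle of $G$ whose two edges at $v$ have different slopes. This cycle is therefore not stretched. Every traversal of a cycle has a rightward step, and a cycle with exactly one rightward step is stretched. Hence every path from $v'$ to $v''$ costs at least $2$.

Let $h_i$ be the minimum of $2$ and the least cost of reaching $i$ from $v'$, with $h_i=2$ if $i$ is unreachable. Then $h_{v'}=0$ and $h_{v''}=2$. On every edge with $x_i<x_j$, we have $h_j-h_i\in\{0,1\}$.

The set $S=\{i:h_i=1\}$ contains neither copy of $v$, so it is a subset of $V\setminus\{v\}$. An edge belongs to $\delta S$ exactly when $h$ changes along it. Summation by parts in the split graph gives
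$$-\varepsilon\le f(\delta S)=\sum_{x_i<x_j}f_{ij}(h_j-h_i)=2\beta.$$
Exchanging $v'$ and $v''$ gives $-\varepsilon\le-2\beta$. ∎

**Theorem 3.** Under Assumption 1, for any graph $G$ and any $d\ge1$, the following are equivalent.

(a) Some link law with bounded forces stabilizes the formation.

(b) Some link law with $\|\nabla P_{ij}(y)\|=o(\log\|y\|)$ as $\|y\|\to\infty$ stabilizes the formation.

(c) On each axis, every vector that is affine on all stretched cycles of $G$ is affine.

(d) Some sum of triangle blocks is supported on $G$ and has a formation spectrum.

For rational nominal positions, these conditions can be decided in polynomial time. When they hold, tensions satisfying Theorem 1(a) can be found in polynomial time.

*Proof.* If (c) holds, sum the rings of all stretched cycles on each axis. Lemma 1 gives (d). If (d) holds, the tensions are definite and satisfy the cut condition by Lemma 1, so Theorem 1 gives (a). Clearly (a) implies (b). We prove that (b) implies (c) by extracting tensions from an arbitrary law.

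**Step 1: Reduction to one axis.** Since $\nabla H=0$ on the subspace $\Pi$, we may normalize $H$ to vanish there. Energy is nonincreasing along solutions, and all solutions converge to points of $\Pi$. Hence $H\ge0$. Any zero of $H$ is then an equilibrium and must belong to $\Pi$. Thus $H>0$ outside $\Pi$.

Fix an axis $l$ with unit vector $\mathbf e_l$, and set all other coordinates of all agents to zero. The restricted energy is
$$H(q)=\sum_{e\in E}\ell_e\Phi_e(s_e(q)),\qquad \Phi_{ij}(s)=\frac{P_{ij}(s\ell_{ij}\mathbf e_l)-P_{ij}(0)}{\ell_{ij}}\quad(x_i<x_j).$$
It vanishes on affine vectors and is positive elsewhere. Equilibrium at $q=sx$ says that the tension $\Phi'(s)=(\Phi_e'(s))_e$ is balanced. Since $\Phi(0)=0$, the tension $\Phi(s)$ is balanced as well. By (b),
$$\mu(r):=\max_e\max_{|s|\le r}|\Phi'_e(s)|=o(\log r).$$
Define the balanced tensions
$$F(r)=\frac{\Phi(r)+\Phi(-r)}{r},\qquad f^N=\frac1N\int_0^NF(\exp u)\,du.$$
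They are supported on $G$, and $|F_e(r)|\le2\mu(r)$.

**Step 2: The tensions $f^N$ nearly satisfy the cut condition.** For every $S$ and every $r>0$,
$$0\le\frac{H(r1_S)+H(-r1_S)}{r}=\sum_{e\in E\cap\delta S}F_e(r/\ell_e).$$
Put $r=\exp u$ and average over $0\le u\le N$. The factor $1/\ell_e$ shifts the interval of integration by the fixed amount $\log\ell_e$. So the average of $F_e(r/\ell_e)$ differs from $f_e^N$ by at most
$$\frac{4\,|\log\ell_e|\,\mu(C\exp N)}{N},\qquad C=\max\{1,\max_e\ell_e^{-1}\}.$$
This tends to zero. Hence $f^N(\delta S)\ge-\varepsilon_N$ for all $S$, where $\varepsilon_N\to0$.

**Step 3: The tensions $f^N$ detect every non-affine vector.** Fix a non-affine $q$, and put
$$J(r)=\int_{-r}^r\Big(1-\frac{|\sigma|}r\Big)H(q+\sigma x)\,d\sigma.$$
This function is positive and nondecreasing in $r$. We have $J(r)=\sum_e\ell_eB_e(s_e(q))$, where
$$B(s)=\int_{-r}^r\Big(1-\frac{|\sigma|}r\Big)\Phi(s+\sigma)\,d\sigma.$$
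As $r\to\infty$, uniformly for $s$ in bounded sets,
$$B''(s)=\frac{\Phi(s+r)-2\Phi(s)+\Phi(s-r)}r=F(r)+o(1).$$
Expand $B_e$ to second order at $0$. The tensions $B(0)$ and $B'(0)$ are balanced, so their contributions to $J(r)$ vanish by (1). Therefore
$$J(r)=\tfrac12\,q^\top\Omega(F(r))\,q+o(1).$$
It follows that $\liminf_{r\to\infty}q^\top\Omega(F(r))q>0$. Averaging gives
$$\liminf_{N\to\infty}q^\top\Omega(f^N)\,q>0.\tag{8}$$

If this $q$ were affine on every stretched cycle, Step 2 and Lemma 3 would give $\Omega(f^N)q\to0$, contradicting (8). This proves (c).

**Step 4: The algorithm.** Orient all edges to the right, and write $i\preceq j$ if $j$ is reachable from $i$, allowing $i=j$. Consider all pairs of distinct oriented edges $ab$ and $ij$ with $a\preceq i$ and $j\preceq b$. These are exactly the pairs for which some stretched cycle contains $ij$ and has closing edge $ab$.

Condition (c) therefore says that the equations $s_{ij}(q)=s_{ab}(q)$, at most $|E|^2$ in number, have a two-dimensional solution space. Graph search and Gaussian elimination decide this. If it holds, choose one stretched cycle for each pair and add their rings. By Lemma 1, the sum is definite and satisfies the cut condition. ∎

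**Remark 2.** In [1], triangle blocks are a sufficient device for keeping a Laplacian semidefinite. Theorem 3 identifies their exact reach. They miss some formations that linear links can stabilize (Section 5.1), but none that bounded gradient links can stabilize. Cross-axis coupling and link-specific nonlinearities stabilize no formation beyond those already handled by (5).

**Remark 3.** The equivalence concerns formations, not individual weights. On five agents numbered from left to right, let $f_{ij}=-(-1)^{i+j}$, which is the classical pentagonal inequality [13]. Then $f(\delta S)=k(k-1)\ge0$, where $k=\sum_{i\in S}(-1)^{i+1}$, and initial segments give zero. Hence $f+\frac12\rho_V$ satisfies Theorem 1(a). Now take the metric that equals $1$ on pairs of opposite parity and $2$ on the other pairs. Its pairing with $f+\frac12\rho_V$ is $-1$, whereas its pairing with any ring is nonnegative. So this tension does not come from triangle blocks.

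### 4.3 Topology Changes

Call a tension *saturable* if it is balanced, definite, and satisfies the cut condition. The joining, edge-addition and edge-removal updates of [1] add triangle blocks. The leaving update takes a Schur complement, and Section 5.2 shows that this can destroy saturability. We replace it as follows.

Let agent $u$ leave. On each axis, list its neighbors $j_1,\dots,j_k$ in increasing order, and put
$$\sigma_r=f_{uj_r}\operatorname{sgn}(x_u-x_{j_r}),\qquad T=\sum_r|\sigma_r|.$$
Let $f^u$ be the part of $f$ on the links of $u$. Let $\pi$ put tension $\sigma_1+\dots+\sigma_r$ on the pair $j_rj_{r+1}$, for $1\le r<k$. The new tension is
$$f^+=f-f^u+\pi+2T\rho_{N_u}.\tag{9}$$

**Theorem 4.** Let Assumption 1 hold before and after the change, and let the Laplacian be axis-diagonal with saturable tensions.

(i) Whenever the joining, edge-addition or edge-removal update of [1] applies, the updated tensions are saturable.

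(ii) If $n\ge4$, then (9) is saturable on $V\setminus\{u\}$. The update adds or reweights at most $d|N_u|$ links, all between neighbors of $u$.

*Proof.* (i) By Lemma 1, adding triangle blocks preserves balance, the cut condition and semidefiniteness, and it cannot enlarge the kernel. After a joining, a kernel vector is affine on the old agents and on a triangle containing two of them. It is therefore affine.

(ii) Balance at $u$ gives $\sum_r\sigma_r=0$, and definiteness gives $T>0$. Both $\pi$ and $f^u$ have net force $\sigma_r$ at $j_r$ and zero elsewhere, so $\pi-f^u$ is balanced. Also $|\pi_e|\le T/2$ for every $e$.

Put $f'=f^+-\frac T2\rho_{N_u}$. This tension vanishes on all pairs containing $u$, so we may place $u$ on either side of any cut. Suppose that membership in $S$ changes $\kappa$ times along $N_u$.

*Case 1: $\kappa\le1$.* Place $u$ so that membership changes at most once along $N_u\cup\{u\}$. The tension $f'-f$ is balanced and supported on this set, so it has value zero on the cut. Hence $f'(\delta S)=f(\delta S)\ge0$.

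*Case 2: $\kappa\ge2$.* By Lemma 1(i),
$$f'(\delta S)\ge-T-\kappa T/2+3T\lfloor\kappa/2\rfloor\ge0.$$

Thus $f'$ and $f^+$ satisfy the cut condition, and $\Omega(f')\succeq0$ by Lemma 2. Since $\Omega(f^+)=\Omega(f')+\frac T2\Omega(\rho_{N_u})$, every kernel vector $q$ is affine on $N_u$. Extend it affinely to $u$. Then $\Omega(f^+-f)q=0$, so $\Omega(f)q=0$ and $q$ is affine.

Finally, on each axis (9) changes at most $k$ pairs of remaining agents. ∎

## 5 Examples

Both examples are stated for one axis and can be repeated on every axis. We abbreviate $\rho_{\{i,j,k\}}$ to $\rho_{ijk}$.

### 5.1 A Formation That Needs Logarithmic Forces

Let $x_1<\dots<x_5$ and $E=\{12,13,14,24,34,25,35\}$. Agent 5 is attached to two nonadjacent agents of a pair of triangles, which is a degree-2 extension in the sense of [8]. A stretched cycle through agent 5 would require an increasing path from 2 to 3, and there is none. Thus $q=1_{\{5\}}$ violates Theorem 3(c). No link law with sublogarithmic forces stabilizes this formation.

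Put
$$f^0=\rho_{124}+\rho_{134},\qquad f^1=\rho_{235}-\rho_{234}.$$
Both are supported on $G$, and $f^0$ is definite on agents 1 to 4. For large $a$, the tension $af^0+f^1$ is therefore definite. So a formation spectrum exists.

Logarithmic forces also suffice. Take $c=1$ in (4), and use
$$\dot q_i=\sum_{j\in N_i}\left[af^0_{ij}\operatorname{arsinh}\frac{q_j-q_i}{\ell_{ij}}+f^1_{ij}\,\psi\!\left(\frac{q_j-q_i}{\ell_{ij}}\right)\right].$$
Affine vectors are equilibria. With $g_0(s)=s\operatorname{arsinh}s$ and $g_1(s)=s\psi(s)$, the calculation in (7) gives
$$-\frac d{dt}\tfrac12\|q\|^2=aA_{f^0}(g_0;q)-A_{\rho_{234}}(g_1;q)+A_{\rho_{235}}(g_1;q).\tag{10}$$
Here $g_0''(s)\ge(1+|s|)^{-1}$ and $g_1''(s)=2(1+|s|)^{-3}$.

Let $I$ be the smallest interval containing all slopes among agents 1 to 4. Let $\lambda$ be its length, and put $\Lambda=1+\max_I|s|$. Lemma 2 and the definiteness of $f^0$ on those agents give
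$$A_{f^0}(g_0;q)\ge\frac{q^\top\Omega(f^0)q}{2\Lambda}\ge\frac{C_1\lambda^2}{\Lambda},$$
with $C_1>0$ independent of $q$.

Next, $\int_Ig_1''\le4\lambda/\Lambda$. If $\lambda\ge\Lambda/2$, this follows from $\int_{\mathbb R}g_1''=2$. Otherwise it follows from $1+|s|\ge\Lambda/2$ on $I$. Since $K_{\rho_{234}}\le C_2\lambda$ on $I$ for a constant $C_2$, we obtain $A_{\rho_{234}}(g_1;q)\le4C_2\lambda^2/\Lambda$.

For $a>4C_2/C_1$, the right side of (10) is thus positive unless $q$ is affine on both $\{1,2,3,4\}$ and $\{2,3,5\}$, in which case $q$ is affine. Convergence follows as in Theorem 1. Hence $o(\log\|y\|)$ cannot be replaced by $O(\log\|y\|)$ in Theorem 3.

### 5.2 Agent Leaving

Let $x_i=i$ for $i=1,\dots,5$. Start from triangle $123$, then let agent 4 join at edge $23$ and agent 5 at edge $34$, with $D=1$ throughout. This gives the saturable tension $2(\rho_{123}+\rho_{234}+\rho_{345})$. The third row of its Laplacian is $(1,-4,6,-4,1)$.

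Let agent 3 leave by the Schur complement update of [1]. The resulting tensions are
$$f_{12}=f_{45}=\tfrac43,\qquad f_{14}=f_{25}=-2,\qquad f_{24}=\tfrac{10}3,\qquad f_{15}=\tfrac23.$$
The formation spectrum survives, but $f(\delta\{1,5\})=-\frac43$. By Theorem 1, the saturated controller no longer converges globally. Update (9) instead produces $24\rho_{\{1,2,4,5\}}$, which is saturable.

## 6 Conclusion

When the nominal coordinates are distinct on each axis, pairwise gradient laws with bounded forces stabilize exactly those non-uniform scaling formations whose shape is determined by stretched cycles. One explicit saturation handles all of them. The weights that tolerate it are the definite ones that satisfy the cut condition, and this condition can be kept when an agent leaves.

We have not treated moving leaders, directed sensing or non-gradient laws. It also remains open to determine the least force growth required by a general formation that fails the stretched-cycle test.

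## Appendix A. Proof of Theorem 2

By Theorem 1, the question is whether the cut condition holds. A negative cut certifies failure, so the problem is in coNP. For hardness we reduce from the NP-complete clique problem [16]. Let $\Gamma$ be a graph on $\{1,\dots,m\}$, and let $3\le k\le m$.

**(1) Construction.** Take agents in the order $a_1,u_1,a_2,\dots,u_m,a_{m+1}$. For a vector $z$, put $\alpha_i=z_{a_i}$ and $y_i=z_{u_i}-z_{a_i}$. Let $w_{ij}=-2$ on edges of $\Gamma$ and $w_{ij}=m^2$ on non-edges. Define $Q=Q_1+Q_2+Q_3+Q_4$ by
$$Q_1=(k-2)\sum_iy_i(y_i+\alpha_i-\alpha_{i+1}),\qquad Q_2=\sum_{i<j}w_{ij}y_iy_j,$$
$$Q_3=m^4\sum_iy_i(\alpha_1-\alpha_i-\alpha_{i+1}+\alpha_{m+1}),$$
$$Q_4=2m^5\Big[\sum_i(\alpha_i-\alpha_{i+1})^2-(\alpha_1-\alpha_{m+1})^2\Big].$$
The form $Q$ is invariant under adding constants to $z$. Hence $Q(z)=\sum_{\{v,v'\}}f_{vv'}(z_v-z_{v'})^2$ for a unique tension $f$, and $Q(1_S)=f(\delta S)$. Let $G$ be the support of $f$.

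**(2) Cuts.** For binary $z$ we have $Q_1\ge0$ and $|Q_2|\le m^4$. Complementing $z$ does not change $Q$.

*Case 1: $\alpha$ changes value at least twice.* Then $Q_4\ge4m^5$ and $Q_3\ge-2m^5$, so $Q>0$.

*Case 2: $\alpha$ changes once, between indices $h$ and $h+1$.* Then $Q_4=0$ and $Q_3=m^4\,|\{i\ne h:y_i\ne0\}|$. Either $Q_3\ge|Q_2|$ with $Q_3>0$, or $Q_2=Q_3=0$. So $Q\ge0$. Every proper nonempty initial segment falls in this case and makes all four terms vanish. Hence $f$ is balanced.

*Case 3: $\alpha$ is constant, say zero.* With $Y=\{i:y_i=1\}$,
$$Q=(k-2)|Y|+\sum_{i<j,\ i,j\in Y}w_{ij}.$$
If $Y$ is not a clique, then $Q\ge m^2-m(m-1)>0$. If it is a clique, then $Q=|Y|(k-1-|Y|)$.

Thus a negative cut exists exactly when $\Gamma$ has a clique of size at least $k$.

**(3) Definiteness.** Set $x_{a_i}=i$ and $x_{u_i}=i+\eta$, with $0<\eta\le\frac12$. It suffices to make $\Omega(f)$ positive definite on the subspace $\alpha_1=\alpha_{m+1}=0$, which complements the affine vectors. The coefficient of $z_{a_i}z_{u_i}$ in $Q$ is at most $-(k-2)$, so $f_{a_iu_i}\ge\frac12$. Hence
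$$z^\top\Omega(f)z\ge\frac{\|y\|^2}{2\eta}+W_\eta(\alpha,y),$$
where the quadratic form $W_\eta$ collects all the other pairs.

Those pairs have length at least $\frac12$. So $\|W_0\|\le M$ and $\|W_\eta-W_0\|\le M\eta$ for a computable integer $M\ge1$ that is polynomially bounded in $m$. Setting $\eta=0$ and $y=0$ merges each $u_i$ with $a_i$, and the merged tension is that of $Q_4$. Therefore
$$W_0(\alpha,0)=2m^5\sum_i(\alpha_i-\alpha_{i+1})^2\ge2\|\alpha\|^2.$$
Choose $\eta=1/(8M^2)$. Using $2M\|\alpha\|\|y\|\le\|\alpha\|^2+M^2\|y\|^2$, we obtain
$$z^\top\Omega(f)z\ge\tfrac78\|\alpha\|^2+\big(3M^2-M-\tfrac18\big)\|y\|^2.$$
So $f$ is definite, and the instance has polynomial size. ∎

## References

[1] T. He and G. Jing. Laplacian spectral shaping for non-uniform scaling formation control of open multi-agent systems. arXiv:2607.16709, 2026.

[2] T. He and G. Jing. Distributed non-uniform scaling control of multi-agent formation via matrix-valued constraints. arXiv:2508.02289, 2025.

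[3] T. He and G. Jing. Distributed non-uniform scaling control of multi-agent formation with dynamic agent joining. arXiv:2605.29191, 2026.

[4] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han. Necessary and sufficient graphical conditions for affine formation control. *IEEE Trans. Automat. Control*, 61(10):2877–2891, 2016.

[5] R. Connelly. Rigidity and energy. *Invent. Math.*, 66:11–33, 1982.

[6] T. Jordán and V.-H. Nguyen. On universally rigid frameworks on the line. *Contrib. Discrete Math.*, 10(2):10–21, 2015.

[7] B. Chen, R. Connelly, A. Nixon, and L. Theran. Universal rigidity on the line, point order. arXiv:2104.01892, 2021.

[8] G. Z. Dantas e Moura, T. Jordán, and C. Silverman. On generic universal rigidity on the line. arXiv:2305.14027, 2023.

[9] R. Olfati-Saber and R. M. Murray. Consensus protocols for networks of dynamic agents. In *Proc. American Control Conference*, 2003.

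[10] W. Ren. On consensus algorithms for double-integrator dynamics. *IEEE Trans. Automat. Control*, 53(6):1503–1509, 2008.

[11] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42(11):1993–2000, 2006.

[12] M. Homs-Dones, K. Devriendt, and R. Lambiotte. Nonlinear consensus on networks: equilibria, effective resistance and trees of motifs. arXiv:2008.12022, 2020.

[13] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[15] G. J. Minty. A theorem on n-coloring the points of a linear graph. *Amer. Math. Monthly*, 69:623–624, 1962.

[16] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.
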